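\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem-non}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\gap}{\operatorname{gap}}

\title{A Short Proof of the $T^{7/10}$ Regret Bound\\ for Bi-Dimensional CDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online maximization over $[0,1]^2$ of the reward
\[
g(x)\cdot\mathbb{P}_{X\sim\cD}(X\le x),
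\]
with $g$ known and Lipschitz and $\cD$ arbitrary and unknown. Each round reveals only whether a fresh sample lies below the point played. Castiglioni, Lunghi and Marchesi proved that regret $\tO(T^{7/10})$ is attainable. We give a short proof of their theorem, with the explicit bound $\cO(T^{7/10}\log^3T)$. The algorithm is a single elimination loop, in which nearby points are compared by rounding them to a common point of a coarse grid. The only external result used is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

A learner plays points $x_1,\dots,x_T\in[0,1]^2$. In round $t$ it sees the bit $\mathbb{I}(X_t\le x_t)$, where the $X_t$ are independent samples with an unknown cumulative distribution function (CDF) $F$. Its expected reward at $x$ is
\[
r(x):=g(x)F(x)
\]
for a known Lipschitz function $g$, and its regret $R_T$ is measured against the best fixed point. The motivating example is posting prices to two agents: $F$ is the probability that both accept, and $g$ is the payoff when they do.

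Treating the points of a grid as unrelated arms gives regret $\tO(T^{3/4})$, while one-dimensional pricing gives a lower bound of $\Omega(T^{2/3})$ \cite{KL03}. Castiglioni, Lunghi and Marchesi \cite{CLMb} lowered the upper bound to $\tO(T^{7/10})$. Their proof has four stages. It prunes the grid using the uniform CDF-learning theorem of \cite{CLMa}. It builds a graph on the surviving points and bounds its independence number. It learns CDF differences along the edges. Finally, it extends the feedback-graph analysis of \cite{LTW20} to misspecified rewards. This paper addresses the following question.
\begin{quote}
Does the $\tO(T^{7/10})$ bound, for every Lipschitz $g$ and every distribution, have a direct elementary proof?
\end{quote}

\subsection{Main Contributions}

We show that it does.

\begin{theorem-non}[Informal version of Theorem~\ref{thm:main}]
For every Lipschitz $g$, of any sign, and every distribution on $[0,1]^2$, successive elimination with a suitable estimator has regret $\cO(T^{7/10}\log^3T)$.
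\end{theorem-non}

The exponent is that of \cite{CLMb}; our contribution is the proof. From the original argument we keep a one-line inequality and a binary search, both proved below. We need no uniform learning theorem, no graph or smoothing step, no decomposition of arbitrary intervals, and no theory of feedback graphs or misspecified rewards.

\subsection{Challenges and Techniques}

We use a fine grid of mesh $\epsilon\approx T^{-3/10}$ and a coarse grid of mesh $\Delta\approx T^{-1/5}$.

\paragraph{Elimination With a Few Outside Queries.}
Successive elimination is considered in \cite{CLMb} and set aside, because it seems to require learning $F$ on an arbitrary active set by querying only $\tO(1/\epsilon)$ of its points. For the rate $T^{7/10}$, much less suffices. We can afford to query $\cO(1/\Delta^2)$ active points, together with $\tO(1/\epsilon)$ other points whose reward is at most $2\Delta$ below that of an active point.

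\paragraph{Rounding Paths.}
We move each fine grid point $x$ to a coarse grid point $c(x)$ by rounding off one binary digit at a time, upward if $g(x)\ge0$ and downward otherwise. This path is fixed before any data are seen, and the reward along it never falls more than $2\Delta$ below $r(x)$. At a given step, the paths cross a family of disjoint strips, and the increment of $F$ across a strip is monotone along that strip. One binary search per strip therefore learns that step of all the paths at once.

\paragraph{One Anchor per Corner.}
Summing increments gives $F(x)-F(c(x))$. It would be too costly to query all the corners $c(x)$, since each may lose order $\Delta$ per round. Instead, for each corner we query one \emph{active} point that is rounded to it. The unknown value $F(c(x))$ then cancels.

\subsection{Related Works}

\paragraph{CDF Learning With One-Bit Feedback.}
Binary search within dyadic strips, at a cost governed by their probability mass, is due to \cite{CLMa}. From \cite{CLMb} we take its index-based form, the idea of learning differences of $F$ through mildly suboptimal points supplied by one-sided Lipschitzness, and the two scales $\epsilon$ and $\Delta$. To our knowledge, \cite{CLMb} contains the only earlier proof for general Lipschitz $g$. Elimination in phases is standard \cite{EMM06,AO10}.

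\paragraph{Profit Maximization in Bilateral Trade.}
The study of regret in bilateral trade began with \cite{Ces21}. For profit, which corresponds to $g(x)=1-x_1-x_2$, two recent papers obtain the optimal rate $\tO(T^{2/3})$ \cite{CLMc,BDFL26}. In the stochastic setting both run elimination with auxiliary query points, and our proof shares that outline. Moreover, \cite{CLMc} recovers absolute values from one reference point per row, and \cite{BDFL26} telescopes $F$ along a binary tree into shared monotone increments.

Both papers choose their auxiliary points from the data and must bound how often this choice changes between rows. Their theorems concern the affine $g$ above. For instance, \cite{BDFL26} dominates the mixed differences of the reward by a measure of constant mass, which is impossible for general Lipschitz $g$.\footnote{Take $F\equiv1$ and $g(x)=\frac{\epsilon}{\pi}\cos\frac{\pi x_1}{\epsilon}\cos\frac{\pi x_2}{\epsilon}$. Each of the $\epsilon^{-2}$ grid cells has mixed difference $\pm4\epsilon/\pi$.} What we add is that fixed rounding paths in both coordinates, stopped at scale $\Delta$ and combined with one active anchor per corner, already give $T^{7/10}$ for every $g$.

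\section{Preliminaries}

Let $\cD$ be any distribution on $[0,1]^2$, and let $F(x):=\mathbb{P}_{X\sim\cD}(X\le x)$, where points are compared coordinate by coordinate. The learner knows the horizon $T\ge2$ and a function $g:[0,1]^2\to[-1,1]$ with $|g(x)-g(y)|\le\|x-y\|_1$. In round $t$ it plays $x_t$, a sample $X_t\sim\cD$ is drawn independently, and the learner observes $\mathbb{I}(X_t\le x_t)$ and earns $g(x_t)\mathbb{I}(X_t\le x_t)$. With $r=gF$, the regret is
\[
R_T=\mathbb{E}\Bigl[\sum_{t=1}^T\gap(x_t)\Bigr],
\qquad\text{where}\quad
\gap(x):=\sup_{y\in[0,1]^2}r(y)-r(x)\in[0,2].
\]
All constants hidden by $\cO(\cdot)$ in the statements and proofs below are absolute.

\subsection{Fixed Prices in Bilateral Trade}\label{sec:trade}

An intermediary offers a price $p$ to a seller with value $S$ and a price $q$ to a buyer with value $B$, all in $[0,1]$. It earns $q-p$ if $S\le p$ and $B\ge q$, and it sees only whether this happens. As noted in \cite{CLMb}, this is the model above with $X=(S,1-B)$, $x=(p,1-q)$ and $g(x)=1-x_1-x_2$.

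\subsection{Grids and One-Sided Lipschitzness}

Let $m=2^\ell$ be the power of two with $T^{1/10}\le m<2T^{1/10}$, and set
\[
\epsilon:=m^{-3},\qquad \Delta:=m^{-2}=2^\ell\epsilon,\qquad K:=1/\epsilon .
\]
Write $\cG(h):=\{0,h,2h,\dots,1\}^2$. The fine grid is $\cG(\epsilon)$ and the coarse grid is $\cG(\Delta)$.

\begin{lemma}\label{lem:safe}
Suppose that $g(x)\ge0$ and $y\ge x$, or that $g(x)<0$ and $y\le x$. Then
\[
\gap(y)\le\gap(x)+\|x-y\|_1 .
\]
\end{lemma}

\begin{proof}
We have $r(y)-r(x)=g(x)\bigl(F(y)-F(x)\bigr)+\bigl(g(y)-g(x)\bigr)F(y)$. The first term is nonnegative because $F$ is monotone, and the second is at least $-\|x-y\|_1$.
\end{proof}

Fix a maximizer $x^*$ of $r$ on $\cG(\epsilon)$. Every $x\in[0,1]^2$ can be rounded to $\cG(\epsilon)$ in the direction required by Lemma~\ref{lem:safe}, so
\begin{equation}\label{eq:disc}
\gap(x^*)\le2\epsilon .
\end{equation}

\subsection{Basics on Probability Estimation}\label{sec:probe}

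For $\gamma\in(0,1]$, a \emph{$\gamma$-probe} at $x$ plays $x$ for $N_\gamma:=\lceil\gamma^{-2}\ln T\rceil$ rounds and returns the average of the observed bits. Play stops after round $T$. For the analysis only, we let the algorithm carry out all its remaining probes, with every probe not completed by round $T$ returning the exact value $F(x)$. Gaps are nonnegative, so counting these extra rounds can only increase the regret.

\begin{definition}[Clean Event $E$]
The event $E$ holds if every $\gamma$-probe returns a value within $\gamma$ of the value of $F$ at the probed point.
\end{definition}

Hoeffding's inequality \cite{Hoe63} states that the average of $N$ i.i.d.\ bits differs from its mean by more than $\gamma$ with probability at most $2e^{-2N\gamma^2}$. Hence, given the past, a probe fails with probability at most $2/T^2$. At most $T$ probes are completed by round $T$, so $\mathbb{P}(E)\ge1-2/T$.

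\section{Main Results and Proof Plan}

We prove the main theorem of \cite{CLMb} in the following form.

\begin{theorem}\label{thm:main}
For every $1$-Lipschitz $g:[0,1]^2\to[-1,1]$ and every distribution $\cD$ on $[0,1]^2$, Algorithm~\ref{alg:main} has regret
\[
R_T=\cO\bigl(T^{7/10}\log^3T\bigr).
\]
\end{theorem}

By Section~\ref{sec:trade} we also recover their application, which has since been sharpened in \cite{CLMc,BDFL26}.

\begin{corollary}
Fixed-price profit maximization in repeated bilateral trade, with i.i.d.\ pairs of values and one-bit feedback, admits regret $\cO(T^{7/10}\log^3T)$.
\end{corollary}

Section~\ref{sec:paths} joins each $x\in\cG(\epsilon)$ to a \emph{corner} $c(x)\in\cG(\Delta)$ by a path. Section~\ref{sec:relative} shows how to estimate
\[
D(x):=F(x)-F(c(x))
\]
for all $x$ in an arbitrary set, using few probes on their paths. Section~\ref{sec:together} adds up the regret.

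\begin{algorithm}[ht]
\caption{Elimination With Rounding Paths}\label{alg:main}
\begin{algorithmic}[1]
\State $\cA\gets\cG(\epsilon)$ and $C\gets32\ell+1$
\For{$\gamma=1,\frac12,\frac14,\dots,\epsilon$} \Comment{Phase $\gamma$}
  \State Compute $\widehat D(x)$ for all $x\in\cA$ with $\gamma$-probes, as in Lemma~\ref{lem:relative}\label{line:paths}
  \For{each class of points of $\cA$ with the same corner}
    \State Pick any $z$ in the class (its \emph{anchor}), and let $u$ be the result of a $\gamma$-probe at $z$\label{line:anchor}
    \State $\widehat r(x)\gets g(x)\bigl(u+\widehat D(x)-\widehat D(z)\bigr)$ for all $x$ in the class
  \EndFor
  \State $\cA\gets\{x\in\cA:\ \widehat r(x)\ge\max_{y\in\cA}\widehat r(y)-2C\gamma\}$
\EndFor
\State Play any point of $\cA$ in all remaining rounds\label{line:commit}
\end{algorithmic}
\end{algorithm}

\section{Build Low-Regret Paths Through Rounding}\label{sec:paths}

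\begin{definition}[Rounding Path]
The \emph{path} of $x\in\cG(\epsilon)$ is the sequence $x=x^{(0)},x^{(1)},\dots,x^{(2\ell)}$ obtained as follows. For $k=1,\dots,\ell$, step $2k-1$ rounds the first coordinate to a multiple of $2^k\epsilon$, and step $2k$ does the same to the second coordinate. All roundings go up if $g(x)\ge0$, and all go down if $g(x)<0$. The \emph{corner} of $x$ is $c(x):=x^{(2\ell)}\in\cG(\Delta)$.
\end{definition}

Paths stay in $[0,1]^2$, because $0$ and $1$ are multiples of each $2^k\epsilon$. Figure~\ref{fig:paths} shows two of them.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.45]
\fill[blue!12] (2,0) rectangle (4,8);
\draw[gray!35,thin] (0,0) grid (8,8);
\draw (0,0) rectangle (8,8);
\draw[very thick] (1,1)--(2,1)--(2,2)--(4,2)--(4,4)--(8,4)--(8,8);
\draw[very thick,dashed] (1,5)--(2,5)--(2,6)--(4,6)--(4,8)--(8,8);
\foreach \a/\b in {2/1,2/2,4/2,4/4,8/4,2/5,2/6,4/6,4/8,8/8}
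  {\filldraw[fill=white] (\a,\b) circle (0.16);}
\fill (1,1) circle (0.2);
\fill (1,5) circle (0.2);
\node[below left] at (1,1) {$x$};
\node[below left] at (1,5) {$z$};
\node[right] at (8.2,8) {$c(x)=c(z)$};
\draw[<->] (0,-0.6)--(8,-0.6) node[midway,below] {$\Delta$};
\end{tikzpicture}
\caption{Two upward paths for $\ell=3$. At step $3$ both cross the shaded strip, so one binary search serves both. It also serves the paths that cross this strip in other coarse cells.}
\label{fig:paths}
\end{figure}

\begin{lemma}\label{lem:path}
The path of every $x\in\cG(\epsilon)$ has the following properties.
\begin{enumerate}
\item[(i)] Each of the steps $2k-1$ and $2k$ either does nothing or moves its coordinate between two consecutive multiples of $2^{k-1}\epsilon$.
\item[(ii)] Every point $y$ of the path satisfies $\gap(y)\le\gap(x)+2\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before it is rounded to a multiple of $2^k\epsilon$, a coordinate is already a multiple of $2^{k-1}\epsilon$. This gives (i). Each coordinate therefore moves by at most $\sum_{k=1}^{\ell}2^{k-1}\epsilon<\Delta$ in total, and (ii) follows from Lemma~\ref{lem:safe} applied to $x$ and $y$.
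\end{proof}

\section{Relative Learning Along the Paths}\label{sec:relative}

\subsection{Binary Search on a Monotone Sequence}

The next lemma is the binary search of \cite{CLMa,CLMb}, stated for an abstract sequence.

\begin{lemma}\label{lem:bisect}
Let $f_0\le f_1\le\dots\le f_n$ be unknown, with $0\le n\le K$. Suppose that evaluating an index $i$ returns a number $\widehat f_i$ with $|\widehat f_i-f_i|\le\eta$, for a known $\eta>0$. Then all the $f_i$ can be estimated within $4\eta$ using at most $2+\frac{f_n-f_0}{\eta}\log_2K$ evaluations.
\end{lemma}

\begin{proof}
Evaluate $0$ and $n$, and process the range $[0,n]$ by the following rule. If a range $[i,j]$ has $j-i\ge2$ and $\widehat f_j-\widehat f_i>3\eta$, \emph{split} it: evaluate $k=\lfloor(i+j)/2\rfloor$, then process $[i,k]$ and $[k,j]$. Otherwise, use $\widehat f_i$ as the estimate for every $k$ with $i<k<j$. The error for such a $k$ is at most $4\eta$, because
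\[
\widehat f_i-\eta\le f_i\le f_k\le f_j\le\widehat f_j+\eta\le\widehat f_i+4\eta .
\]
Every split range has $f_j-f_i>\eta$. Ranges at the same depth of the recursion share only endpoints, so at most $(f_n-f_0)/\eta$ of them are split. Since $K$ is a power of two, a range at depth $d$ has length at most $K/2^d$. Splits thus occur only at depths $0,\dots,\log_2K-1$, and each costs one evaluation.
\end{proof}

\subsection{Reconstruct the Differences From the Strips}

\begin{lemma}\label{lem:relative}
There is a procedure that, given $\cA\subseteq\cG(\epsilon)$ and $\gamma\in[\epsilon,1]$, makes $\gamma$-probes only on the paths of points of $\cA$. On the event $E$, it makes $\cO(\epsilon^{-1}\log^2T)$ probes and returns estimates with
\[
|\widehat D(x)-D(x)|\le16\ell\gamma\qquad\text{for all }x\in\cA .
\]
\end{lemma}

\begin{proof}
We estimate each term of the telescoping sum
\begin{equation}\label{eq:tele}
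D(x)=\sum_{s=1}^{2\ell}\Bigl(F(x^{(s-1)})-F(x^{(s)})\Bigr)
\end{equation}
for all $x\in\cA$ at once. Fix an odd step $s=2k-1$; for even steps, exchange the two coordinates. Let $h:=2^{k-1}\epsilon$. For each of the at most $K$ values $a\in\{0,h,\dots,1-h\}$, define
\[
f_a(w):=F(a+h,w)-F(a,w)=\mathbb{P}\bigl(X\in(a,a+h]\times[0,w]\bigr).
\]
Each $f_a$ is nonnegative and nondecreasing. Also $\sum_af_a(1)\le1$, since the strips $(a,a+h]\times[0,1]$ are disjoint.

Let $W_a$ be the set of heights $w$ such that step $s$ of the path of some $x\in\cA$ joins $(a,w)$ and $(a+h,w)$, in either direction. The learner knows $W_a$, and $|W_a|\le K+1$. For $w\in W_a$, probing these two path points evaluates $f_a(w)$ within $\eta=2\gamma$. For every nonempty $W_a$, listed in increasing order, apply Lemma~\ref{lem:bisect} to the values of $f_a$ on $W_a$. This estimates all of them within $8\gamma$, and the number of probes is at most
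\[
2\sum_a\Bigl(2+\frac{f_a(1)}{2\gamma}\log_2K\Bigr)\le4K+K\log_2K .
\]

By Lemma~\ref{lem:path}(i), for each $x\in\cA$ either step $s$ does nothing, or the $s$-th term of \eqref{eq:tele} equals $\pm f_a(w)$ for a known sign, a known $a$ and a known $w\in W_a$. That term is therefore known within $8\gamma$. Summing over the $2\ell=\cO(\log T)$ steps gives both claims.
\end{proof}

\section{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The complement of $E$ contributes at most $2T\cdot2/T=4$ to the regret, so assume that $E$ holds.

\medskip\noindent\textbf{Bounding the Gaps.}
Consider phase $\gamma$, a point $x\in\cA$, and the anchor $z$ of its class. Since $c(x)=c(z)$,
\[
F(x)=F(z)+D(x)-D(z).
\]
By Lemma~\ref{lem:relative} and $|g|\le1$, it follows that $|\widehat r(x)-r(x)|\le\gamma+32\ell\gamma=C\gamma$. Hence $x^*$ is never eliminated, and every point $x$ that survives the phase has $r(x)\ge r(x^*)-4C\gamma$. By \eqref{eq:disc}, such a point satisfies
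\begin{equation}\label{eq:gap}
\gap(x)\le4C\gamma+2\epsilon\le5C\gamma .
\end{equation}
Applying \eqref{eq:gap} to the preceding phase shows that every point active at the start of phase $\gamma$ has gap at most $10C\gamma$. This also holds in the first phase, since all gaps are at most $2$.

\medskip\noindent\textbf{Bounding the Regret of a Phase.}
Line~\ref{line:anchor} makes at most $|\cG(\Delta)|\le4/\Delta^2$ probes in phase $\gamma$, at points of gap at most $10C\gamma$. Line~\ref{line:paths} makes $\cO(\epsilon^{-1}\log^2T)$ probes, at points of gap at most $10C\gamma+2\Delta$ by Lemma~\ref{lem:path}(ii). Each probe lasts $\cO(\gamma^{-2}\log T)$ rounds, and $C=\cO(\log T)$. The regret of the phase is therefore
\[
\cO\left(\frac{\log^2T}{\Delta^2\gamma}+\frac{\log^4T}{\epsilon\gamma}+\frac{\Delta\log^3T}{\epsilon\gamma^2}\right).
\]

\medskip\noindent\textbf{Summing Over the Phases.}
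Each of these terms at least doubles from one phase to the next, so its sum is at most twice its value at $\gamma=\epsilon$. By \eqref{eq:gap}, Line~\ref{line:commit} adds at most $5C\epsilon T$. Thus
\[
R_T=\cO\left(\frac{\log^2T}{\Delta^2\epsilon}+\frac{\log^4T}{\epsilon^2}+\frac{\Delta\log^3T}{\epsilon^3}+\epsilon T\log T\right).
\]
Our parameters give $1/(\Delta^2\epsilon)=\Delta/\epsilon^3=m^7$, $1/\epsilon^2=m^6$ and $\epsilon T\le m^7$. Since $\log T=\cO(m)$ and $m<2T^{1/10}$, we conclude that $R_T=\cO(m^7\log^3T)=\cO(T^{7/10}\log^3T)$.
\end{proof}

\end{document}
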